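\documentclass[10pt,leqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,mathtools}

\newcommand\rdm[1]{\boldsymbol{#1}}
\newcommand\Prob[1]{\mathsf{Prob}\left[{#1}\right]}
\newcommand\CondProb[2]{\mathsf{Prob}\left[{#1}\;\middle\vert\;{#2}\right]}
\newcommand\E{\mathbb{E}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[How Many Demes Does a Genealogy Need?]{How Many Demes Does a Genealogy Need?\\ The Invariants of Structured Markov Genealogy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We determine the equations that a bound on the number of demes imposes on the law of a genealogy, when the demes are unobserved and the population process is arbitrary.
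  With at most $d$ demes, the alternating sum of the likelihoods over all regraftings of $d+1$ coexisting branches is zero.
  We show that there are no other equations, and that every solution near the unstructured law is realized by a $d$-deme model.
  For contemporaneous samples, the first constraint appears at sample size $2d+2$.
  The identities can be tested exactly on a single genealogy.
  We use them to prove that a model imitating the genealogy of a large epidemic needs at least as many demes as the Hankel rank of the generation-time density.
  Thus an SEIRS model with $k$ latent and $m$ infectious stages generically needs all $k+m$ of its demes, and no fixed number of demes suffices for a lognormal generation time, whatever nonlinearity, time dependence, or hidden state is allowed.
\end{abstract}

\maketitle

\section{Introduction}

Phylodynamic inference fits models of transmission to the genealogy of sampled pathogens.
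Hosts differ in location, behavior, and stage of infection, and models express these differences by sorting lineages into \emph{demes}, within which they are exchangeable.
\citet{King2024} constructed the genealogy induced by a general Markovian population process with demes and derived its exact likelihood.
Their framework has two kinds of hidden structure.
One is the population state, which can live in almost any space and evolve by almost any rule.
The other is the deme of each lineage, which is erased before the genealogy is observed.
The second kind is expensive: those authors note that the effort of their importance sampler generally grows exponentially with the number of demes.

Can the first kind of structure be traded for the second?
One might suspect that two or three demes, with lineages moved among them by a sufficiently elaborate population process, could reproduce any distribution of genealogies.
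If so, a claim that the data require a certain number of compartments would have no meaning outside a parametric family.
We therefore ask what a bound on the number of demes implies, by itself, about the observed genealogy.

For one deme the answer is well known.
Ranked labeled trees are then uniformly distributed, whatever the demography \citep{Aldous2001,Ford2009,Lambert2013}.
Several tests for population structure take this as their null hypothesis \citep{Ford2009,Dearlove2015,Volz2020,Fallesen2026}.
For more demes, existing results assume a particular family of models or some form of independence.
\citet{Dragomir2023} identify the generic parameters of a multitype pure-birth model from uncolored trees.
Rank conditions bound the number of hidden states in Markov models on a fixed tree \citep{Allman2008} and in independent samples from a mixture \citep{Kasahara2014}.
These arguments do not apply to lineages that interact through an unrestricted population state.
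We know of no earlier constraint that holds for all models with $d\ge2$ demes.

The main contributions of this paper are a complete set of equations for the class of $d$-deme models and, as a consequence, the least number of demes needed by standard epidemic models.
The equations are linear.
They compare the likelihood of a genealogy with the likelihoods of those obtained by cutting $d+1$ branches at one time and reattaching the subtrees in a different order.

The algebra involved has precedents in other subjects.
Alternating sums of this kind come from the invariant theory of the classical groups, and \citet{Draisma2012} used them to characterize partition functions of vertex models.
Our completeness proof uses a straightening argument of the kind that gives bases indexed by permutations without long decreasing subsequences \citep{Baik2001} and Gr\"obner bases of ladder determinantal ideals \citep{Herzog1992}.
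It also uses the coloring of intervals by nesting depth of \citet{Heath1992}.
The link between Hankel rank and rational transforms goes back to Kronecker.

In the following, we first recall the genealogy process and separate a genealogy into its event times and its connections.
We then derive the identities, show that they are complete, and apply them to large epidemics.
Worked examples treat trees with six tips, the SEIRS model, and continuous age of infection.
The two longer proofs are in appendices, and Table~\ref{tab:symbols} is an index of notation.

\section{Mathematical preliminaries}

\subsection{Notation}

Boldface marks a random element where it must be distinguished from its values.
We write $[d]=\{1,\dots,d\}$, with $d\ge1$, and $\Sym(A)$ for the group of permutations of a finite set $A$.
These act as the identity outside $A$.
Time runs over $[0,T]$, and events occur at positive times.

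\subsection{Population and genealogy processes}
\label{sec:models}

We use the construction of \citet[\S\S2--3]{King2024}, of which the following features are all that we need.
The \emph{population process} is a non-explosive Markov jump process.
It may be time-inhomogeneous and may have jumps at prescribed times.
Its state determines a finite number of lineages in each deme.
Each jump has a mark, which specifies how many lineages of each deme give birth, migrate, die, or are sampled, and in which demes the resulting lineages lie.
One jump may combine these roles.
The \emph{history} $\rdm H$ is the record of all states, jump times, and marks.
Given $\rdm H$, the lineages that take part in a jump are drawn uniformly from their demes, independently of earlier draws.

The \emph{obscured genealogy} is the dated forest that remains when one deletes all lineages not ancestral to a sample and erases all information about demes.
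Its roots are at time $0$.
Since it is the only observed object, we call it simply the genealogy.
A \emph{$d$-deme model} is any process of this kind with at most $d$ demes.
Its state space, rates, and sampling scheme are not otherwise restricted.
In particular, a finite mixture of $d$-deme models is a $d$-deme model, because the initial state can select the component.

\section{Regrafting}

\subsection{Skeletons and wirings}
\label{sec:wirings}

The \emph{nodes} of a genealogy are its samples and branch points.
If a sample and a branch point coincide, they form one node.
Exactly one branch arrives at each node.
We give each node one \emph{port} for each branch that leaves it, and we give each root one port.
Thus a binary branch point has two ports, an inline sample has one, and a terminal sample has none.
We number the roots, the ports of each node, and any simultaneous nodes uniformly at random.

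The \emph{skeleton} $S$ lists the nodes and ports, their times $\tau(\cdot)$, the owner of each port, and which nodes are samples.
It carries the information in a lineages-through-time plot together with the sampling record.
A \emph{wiring} of $S$ is a bijection $w$ from ports to nodes such that $\tau(e)<\tau(w(e))$ for every port $e$.
The pairs $(e,w(e))$ are the branches.
The set $\Omega(S)$ of wirings is finite, and each of its members defines a genealogy.
We consider only skeletons for which it is nonempty.

A random genealogy is thus a pair $(\rdm S,\rdm W)$.
We put
\begin{equation*}
  p_S(w)\coloneqq\CondProb{\rdm W=w}{\rdm S=S}.
\end{equation*}
Up to a factor that does not depend on $w$, this is the phylodynamic likelihood.

\subsection{Coexistence and exchangeability}
\label{sec:exch}

A branch $(e,w(e))$ \emph{crosses} time $t$ if $\tau(e)\le t<\tau(w(e))$.
A set $A$ of ports is \emph{coexistent} under $w$ if its branches all cross some common time.
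In that case $w\sigma$ is again a wiring for every $\sigma\in\Sym(A)$.
We call it a \emph{regrafting} of $w$.

Fix $t\in(0,T)$.
For each node at which a branch crossing $t$ ends, let $\rdm C$ record the deme occupied by that branch at time $t$.

\begin{lemma}
  \label{lemma:exch}
  For almost every $S$, and for every permutation $\rho$ of the domain of $c$ with $c\rho=c$,
  \begin{equation*}
    \CondProb{\rdm W=\rho w,\ \rdm C=c}{\rdm S=S}=\CondProb{\rdm W=w,\ \rdm C=c}{\rdm S=S}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Condition on $\rdm H$.
  Give the $n_i$ lineages present in deme $i$ at time $t$, whether or not they will be sampled, the names $(i,1),\dots,(i,n_i)$ in uniformly random order.
  Call the record of events up to $t$, with the named lineages as its tips, the \emph{past}.
  Call the record of the descent of the named lineages after $t$ the \emph{future}.
  The draws after $t$ are uniform within demes and their numbers are fixed by $\rdm H$, so the future is independent of the past.
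  The law of the past is invariant under renaming within demes.

  Now condition also on the future, including the numbering of its nodes and ports.
  This fixes the set $L$ of names with sampled descendants and the first node reached by each of them.
  It therefore fixes $\rdm C$, the part of the skeleton later than $t$, and all branches that begin after $t$.
  The rest of the skeleton is obtained by pruning the past down to $L$ and the samples taken by time $t$.
  A renaming that permutes $L$ within demes leaves this pruned forest, with its numbered nodes and ports, unchanged.
  It changes only which name lies at the end of which crossing branch.
  It thus preserves $\rdm S$ and $\rdm C$ and replaces $\rdm W$ by $\rho\rdm W$.
  Every $\rho$ with $\rdm C\rho=\rdm C$ arises in this way.
\end{proof}

\subsection{Shapes and depth}
\label{sec:shapes}

A skeleton is \emph{simple} if every node is a branch point, an inline sample, or a terminal sample, and the nodes have distinct times, except that several terminal samples may share the last time.
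This covers both serial and contemporaneous sampling.
Multiple roots and multifurcations are allowed.

For a simple skeleton, the \emph{shape} of $w$ is the multiset of intervals $(\tau(e),\tau(w(e)))$.
Two wirings have the same shape exactly when they differ by a renumbering of simultaneous ports and simultaneous nodes.
Hence $p_S$ is constant on each shape.
For one binary tree with contemporaneous tips, shapes are the usual ranked unlabeled trees.

Branches with intervals $(a_1,b_1),\dots,(a_k,b_k)$ are \emph{nested} if
\begin{equation*}
  a_1<\dots<a_k<b_k<\dots<b_1.
\end{equation*}
The \emph{depth} of a shape is the largest size of a nested family of its branches.
Let $D_d(S)$ be the number of shapes of depth at most $d$.

\section{Results}

Theorem~\ref{thm:alt} gives the identities satisfied by every $d$-deme model.
Theorem~\ref{thm:complete} shows that they are complete, and Corollary~\ref{corol:threshold} finds the sample size at which they begin.
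Theorem~\ref{thm:signs} turns them into a statement about a single genealogy.
Theorem~\ref{thm:epidemic} and its corollaries then bound the number of demes needed by a large epidemic.
In \S\ref{sec:special} we relate the identities to familiar models.

\subsection{The alternating identities}

\begin{thm}
  \label{thm:alt}
  In any $d$-deme model, the following holds for almost every skeleton $S$.
  If $w\in\Omega(S)$ and $A$ is a set of $d+1$ ports coexistent under $w$, then
  \begin{equation}
    \label{eq:alt}
    \sum_{\sigma\in\Sym(A)}\sgn(\sigma)\,p_S(w\sigma)=0.
  \end{equation}
\end{thm}
\begin{proof}
  For almost every $S$, Lemma~\ref{lemma:exch} holds at all rational times.
  Choose a rational $t$ crossed by all the branches of $A$.
  Writing $w\sigma=\rho w$, the sum becomes
  \begin{equation*}
    \sum_c\ \sum_{\rho\in\Sym(w(A))}\sgn(\rho)\,\CondProb{\rdm W=\rho w,\ \rdm C=c}{\rdm S=S}.
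  \end{equation*}
  Here $c$ ranges over assignments of demes to the nodes at which crossing branches end, a set of nodes that does not depend on $\rho$.
  Each $c$ puts two of the $d+1$ nodes of $w(A)$ in the same deme.
  Let $\theta$ be the transposition of such a pair.
  By Lemma~\ref{lemma:exch}, the terms for $\rho$ and $\theta\rho$ cancel.
\end{proof}

\subsection{Completeness}
\label{sec:complete}

For a simple skeleton $S$, let $V_d(S)$ be the vector space of real functions on $\Omega(S)$ that are constant on shapes and satisfy every instance of Eq.~\ref{eq:alt}.
Call a probability vector on $\Omega(S)$ \emph{$d$-attainable} if it is the law of $\rdm W$ in a $d$-deme model whose skeleton is almost surely $S$.

\begin{thm}
  \label{thm:complete}
  Let $S$ be a simple skeleton.
  \begin{enumerate}
  \item[(a)] A member of $V_d(S)$ can be given arbitrary values on the shapes of depth at most $d$, and it is determined by these values.
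    In particular, $\dim V_d(S)=D_d(S)$.
  \item[(b)] The $d$-attainable laws span $V_d(S)$.
  \item[(c)] Every probability vector in $V_d(S)$ that is sufficiently close to the uniform law on $\Omega(S)$ is $d$-attainable.
  \end{enumerate}
\end{thm}

We prove this in Appendix~\ref{sec:proof-complete}.

\begin{remark}
  By part (c), a polynomial that vanishes on all $d$-attainable laws vanishes on every member of $V_d(S)$ with total mass one.
  So there are no further invariants, linear or nonlinear.
  The proof also shows that $D_d(S)\le d^{2B}$ when there are $B$ branches.
  The number of ranked trees grows faster than exponentially, so for fixed $d$ and large samples the identities remove almost all degrees of freedom.
\end{remark}

\begin{corol}
  \label{corol:threshold}
  Consider the probabilities of the ranked shapes of a single binary tree on $n$ contemporaneous samples.
  Apart from normalization, the $d$-deme models satisfy no common equation if $n\le2d+1$.
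  They satisfy exactly one independent equation if $n=2d+2$.
\end{corol}
\begin{proof}
  The identities depend only on the order of the event times, so they persist when the times are averaged out.
  Give the root rank $0$, the branch points ranks $1,\dots,n-1$, and the tips rank $n$.
  By Theorem~\ref{thm:complete}, the number of independent equations is the number of shapes of depth greater than $d$.

  The root branch $(0,1)$ is nested with no other.
  A nested family of size $d+1$ therefore needs $2d+2$ distinct ranks among $1,\dots,n$, which is impossible if $n\le2d+1$.
  If $n=2d+2$, the family must consist of the intervals $(k,n+1-k)$ for $k=1,\dots,d+1$.
  This uses one port at each of the first $d+1$ branch points and fixes the parents of all later ones.
  Then branch point $2$ must take the remaining port of $1$, branch point $3$ that of $2$, and so on up to $d+1$.
  All other ports lead to tips.
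  Exactly one shape results.
\end{proof}

\subsection{Signs from a single genealogy}
\label{sec:designs}

Eq.~\ref{eq:alt} compares different genealogies, whereas an epidemic produces only one.
A large genealogy, however, contains many sets of coexisting branches.

\begin{defn}
  A \emph{design of order $d$} is a measurable rule that assigns to each wiring $w$ a list $A_1,\dots,A_J$ of coexistent sets of $d+1$ ports, together with signs $\varepsilon_1,\dots,\varepsilon_J\in\{-1,1\}$.
  The rule may use the skeleton and independent randomization.
  We require that replacing $w$ by $w\sigma$, with $\sigma\in\Sym(A_j)$, multiplies $\varepsilon_j$ by $\sgn(\sigma)$ and changes neither the list nor the other signs.
\end{defn}

The simplest example uses only the endpoints of branches.
From the skeleton alone, choose disjoint sets of $d+1$ ports with distinct times.
Retain the sets whose branches coexist and end at distinct times.
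For each, record the sign of the permutation that takes the order in which the branches begin to the order in which they end.

A \emph{labeled design at time $t$} uses more of the tree.
Give each port whose branch crosses $t$ an \emph{upper label}, computed from the skeleton and the branches that end by time $t$.
Give each node at which such a branch ends a \emph{lower label}, computed from the skeleton and the branches that begin after $t$.
Fix distinct upper labels $f_0,\dots,f_d$ and distinct lower labels $g_0,\dots,g_d$, and put all ports in a uniformly random order.
The $j$-th \emph{block} consists of the $j$-th port with label $f_i$, for each $i=0,\dots,d$, provided these all exist.
Retain a block if there is a permutation $\pi$ such that its branches join $f_i$ to $g_{\pi(i)}$ for all $i$, and record $\sgn(\pi)$.
Regrafting at time $t$ changes no label, so this is a design.

\begin{thm}
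  \label{thm:signs}
  Apply a design of order $d$ to a $d$-deme model.
  Given the skeleton, the randomization, and the list, the signs are independent and uniform on $\{-1,1\}$.
  In particular, for $0<\alpha<1$,
  \begin{equation}
    \label{eq:test}
    \Prob{\Big|\sum_{j=1}^J\varepsilon_j\Big|>\sqrt{2J\log(2/\alpha)}}\le\alpha.
  \end{equation}
\end{thm}
\begin{proof}
  Take a nonempty $I\subseteq[J]$ and $j\in I$.
  The wirings that produce the given list form a union of orbits $\{w\sigma:\sigma\in\Sym(A_j)\}$.
  On each orbit, $\prod_{i\in I}\varepsilon_i$ is a constant multiple of $\sgn(\sigma)$.
  By Theorem~\ref{thm:alt}, its conditional expectation is zero.
  These moments characterize the uniform law on $\{-1,1\}^J$.
  Eq.~\ref{eq:test} follows from Hoeffding's inequality.
\end{proof}

\begin{remark}
  The signs remain informative when there are more than $d$ demes.
  In a labeled design, let $J^*$ be the number of retained blocks whose branches lie in $d+1$ different demes at time $t$.
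  Condition further on $\rdm C$ and on the sets $\rdm W(A_j)$.
  In each of the other retained blocks, Lemma~\ref{lemma:exch} supplies a transposition that preserves the conditional law and reverses that sign alone.
  Hence $J^*\ge|\sum_j\varepsilon_j|-\sqrt{2J\log(2/\alpha)}$ with probability at least $1-\alpha$, for any number of demes.
\end{remark}

\subsection{The number of demes needed by an epidemic}
\label{sec:epidemic}

Consider a sequence of epidemics, the $N$-th of which starts with $N$ infections.
They need not be Markovian.
Each infection has an \emph{infectivity profile} $\xi$, a random c\`adl\`ag function of its age with values in a fixed interval $[0,\xi^*]$.
Profiles are independent.
The initial infections have profiles distributed as $\xi^0$, and later infections have profiles distributed as $\xi$.
Neither law depends on $N$.
An infection makes contacts at Poisson rate $\xi$ and is sampled at rate $\psi\xi$, where $\psi>0$.
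The function
\begin{equation*}
  \kappa(u)\coloneqq\E\,\xi(u)
\end{equation*}
is proportional to the intrinsic generation-time density.

Each contact carries an independent uniform mark in $[0,1]$.
A contact at time $u$ starts a new infection if its mark is at most $s_N(u)$.
Typically $s_N$ is the susceptible fraction, and so depends on the course of the epidemic.
The genealogy is the transmission forest, pruned to the samples.
We fix $t\in(0,T)$ and assume the following.
\begin{enumerate}
\item[(E1)] There is a deterministic, continuous, positive function $s$ such that $\sup_{u\le T}|s_N(u)-s(u)|\to0$ in probability.
\item[(E2)] $\E\,\xi^0(a)>0$ for $0<a<t$.
\item[(E3)] Either sampling leaves an infection unchanged, or sampling ends the infection and $\kappa(0)=0$.
  In the second case, $\xi$ and $\xi^0$ denote the profiles set to zero from the sampling time onward.
\end{enumerate}
Define the \emph{Hankel rank} of $\kappa$ by
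\begin{equation}
  \label{eq:rank}
  r\coloneqq\dim\operatorname{span}\{\kappa(\,\cdot-a):0<a<t\},
\end{equation}
the span being taken in $L^1(t,T)$.
It may be infinite.

\begin{thm}
  \label{thm:epidemic}
  Assume (E1)--(E3) and let $d<r$.
  There are a labeled design of order $d$ at time $t$ and a constant $\delta>0$, both independent of $N$, such that the event
  \begin{equation*}
    \Big|\sum_{j=1}^J\varepsilon_j\Big|\ge\delta N
    \quad\text{and}\quad
    J\le N/\delta
  \end{equation*}
  has probability tending to $1$ in the $N$-th epidemic, and probability at most $2e^{-\delta^3N/2}$ in every $d$-deme model.
  Consequently, the total variation distance from the law of the epidemic's genealogy to the set of all $d$-deme laws tends to $1$.
\end{thm}

We prove this in Appendix~\ref{sec:proof-epidemic}.
The competing $d$-deme model may be chosen anew for each $N$.

\begin{corol}
  \label{corol:poles}
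  Suppose that $\kappa$ is analytic on $(0,\infty)$.
  If its Laplace transform is rational, then $r$ is the number of poles, counted with multiplicity.
  Otherwise $r=\infty$, and Theorem~\ref{thm:epidemic} applies to every $d$.
\end{corol}
\begin{proof}
  Suppose $r<\infty$.
  A finite-dimensional space of functions is closed under pointwise limits, so the span in Eq.~\ref{eq:rank} contains all derivatives of $\kappa(\,\cdot-a)$ with respect to $a$.
  Thus $\kappa,\kappa',\dots,\kappa^{(r)}$ are linearly dependent on an interval, and hence on $(0,\infty)$.
  Conversely, if $\kappa$ solves a homogeneous linear differential equation with constant coefficients, so do its translates, and $r$ is at most the order of the equation.
  Therefore $r$ is the least order of such an equation.
  One exists exactly when the transform is rational, and the least order is then the number of poles.
\end{proof}

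The design in Theorem~\ref{thm:epidemic} need not be known in advance.
For each $d$, Appendix~\ref{sec:proof-epidemic} takes it from a countable list that depends only on $t$ and $T$.
Say that $d$ is \emph{rejected} if, for some $k\ge1$, the $k$-th design in this list exceeds the threshold of Eq.~\ref{eq:test} at level $2^{-k}\alpha$.
Let $\hat d$ be the least $d$ that is not rejected.
It is finite, since there are no blocks when $d$ is large.

\begin{corol}
  \label{corol:bound}
  In every $d$-deme model, $\Prob{\hat d\le d}\ge1-\alpha$.
  Under (E1)--(E3), $\Prob{\hat d\le d}\to0$ for every $d<r$.
\end{corol}
\begin{proof}
  The first claim is a union bound in Eq.~\ref{eq:test}.
  For the second, apply Theorem~\ref{thm:epidemic} to each order up to $d$.
  The sum of signs is of order $N$, while the threshold is $O(\sqrt N)$.
\end{proof}

\subsection{Special cases}
\label{sec:special}

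\subsubsection{One deme}
A simple skeleton has exactly one shape of depth $1$, namely that in which the $k$-th earliest port is joined to the $k$-th earliest node.
Hence $V_1(S)$ consists of the constants and $p_S$ is uniform.
This is the classical result recalled in the introduction.

\subsubsection{Linear multitype birth-death models}
Here the subtrees below a cut are conditionally independent given their initial demes.
Each enters the likelihood linearly, through its vector of $d$ partial likelihoods.
Eq.~\ref{eq:alt} then says that the exterior product of $d+1$ vectors in $\mathbb R^d$ is zero.
Theorem~\ref{thm:alt} shows that this consequence survives when the factorization fails.

\subsubsection{Structured coalescent}
Given the demes of the ancestral lineages at time $t$, their earlier ancestry is independent of the later genealogy and is invariant under permutations within demes.
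So Lemma~\ref{lemma:exch} holds, and with it Theorems~\ref{thm:alt} and~\ref{thm:signs}.
Population sizes and migration rates may vary in time, and $d$ counts unsampled demes as well as sampled ones.

\section{Worked examples}

\subsection{Six samples and two demes}

There are sixteen ranked shapes on six contemporaneous tips.
By Corollary~\ref{corol:threshold}, two-deme models satisfy one relation among their probabilities.
Number the branch points $1,\dots,5$ from the root.
For distinct $a,b\in\{1,2,3\}$, let $P_{ab}$ be the probability of the shape in which branch points $2,3,4,5$ have parents $1,2,a,b$, respectively.
These six shapes are the regraftings of three branches that begin at $1$, $2$, $3$ and end at $4$, $5$, and a tip.

A shape with $\chi$ cherries has $2^{5-\chi}\,6!$ wirings, so the probability of one wiring is proportional to $2^\chi P_{ab}$.
Here $\chi=3$ if $\{a,b\}=\{1,2\}$ and $\chi=2$ otherwise.
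Eq.~\ref{eq:alt} becomes
\begin{equation*}
  2P_{12}+P_{23}+P_{31}=2P_{21}+P_{32}+P_{13}.
\end{equation*}
This holds for the SEIRS model, for two-type birth-death models, and for the two-island coalescent, at all parameter values.
The same calculation with $d=1$ and four tips gives the familiar probability $1/3$ for the balanced tree.

\subsection{SEIRS model with Erlang stages}

Let each infection pass through $k\ge0$ latent stages, each left at rate $\lambda$, and then $m\ge1$ infectious stages, each left at rate $\gamma$.
Infectious hosts make contacts at rate $\beta$ and are sampled, without removal, at a constant positive rate.
Immunity may wane.
This is a $(k+m)$-deme model, and $k=m=1$ gives the SEIRS example of \citet{King2024}.

Start with $N$ hosts in the first infectious stage and a proportional number of susceptibles.
Then (E2) and (E3) hold.
By the law of large numbers of \citet{Kurtz1970}, the compartment fractions converge in probability, uniformly on $[0,T]$, to the solution of the usual differential equations.
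Since $s'\ge-\beta s$, the limiting susceptible fraction is positive, so (E1) holds too.

The function $\kappa$ is $\beta$ times the probability of being infectious at a given age.
Its Laplace transform is
\begin{equation*}
  \frac{\beta\,\lambda^k}{(z+\lambda)^k\,(z+\gamma)^m}\cdot\frac{(z+\gamma)^m-\gamma^m}{z}.
\end{equation*}
The second factor is a polynomial.
It has no real root when $m$ is odd, and only the simple real root $-2\gamma$ when $m$ is even.
Therefore $r=k+m$, unless $k\ge1$, $m$ is even, and $\lambda=2\gamma$.

Outside that exceptional case, the least number of demes that reproduces the law of the genealogy is exactly $k+m$ for all large $N$.
Moreover $\hat d=k+m$ with probability at least $1-\alpha-o(1)$.
In the exceptional case our lower bound is $k+m-1$, and we do not decide whether the last deme is needed.

\subsection{Continuous age of infection}

For non-Markovian profiles, (E1) is trivial in the branching case $s_N=1$.
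For SIR epidemics it is provided, under their regularity conditions, by the law of large numbers of \citet{Forien2021}.

A gamma generation time with shape $\nu\ge1$ has transform proportional to $(z+\gamma)^{-\nu}$.
It requires at least $\nu$ demes when $\nu$ is an integer, and $r=\infty$ when it is not.
We also have $r=\infty$ for a lognormal density, which vanishes at zero faster than any power, and for a Weibull density with shape greater than one, which decays faster than any exponential.
When $r=\infty$, every approximation with a fixed number of demes is eventually distinguished from the truth by a single genealogy.
This applies to the linear chain trick and its generalizations \citep{Hurtado2019}, and also to approximations that place the age structure in the population state.

\section{Discussion}

The number of demes places constraints on the law of an obscured genealogy that no choice of population process can remove.
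The reason is that the population process can decide how many lineages take part in an event, but it can distinguish among lineages only through their demes.
Theorem~\ref{thm:complete} shows that the alternating identities are all the equations that follow from this fact.
Theorem~\ref{thm:epidemic} shows that they suffice to determine the number of demes needed by common epidemic models.
They also give a check on numerical likelihoods, since a correct solution of the filter equation of \citet{King2024} must satisfy Eq.~\ref{eq:alt} at every parameter value.

The results have limits.
We have described the attainable laws exactly near the uniform law, but we have not determined the inequalities that bound them elsewhere.
Theorem~\ref{thm:epidemic} starts from many infections and takes sampling to be proportional to infectivity.
Its lower bound uses only the mean profile, so heterogeneity among hosts may call for more than $r$ demes.
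We have also treated the genealogy as known, and errors of reconstruction could bias the signs.

Finally, we have made no attempt to optimize power.
The bias of the signs is a determinant of order $d+1$, which may be small, so large genealogies may be needed when $d$ is large.
Because Theorem~\ref{thm:signs} holds for every design, labels can be tuned in advance by simulating a candidate model, with no effect on the validity of the test.

\begin{table}[ht]
  \caption{Index of symbols.\label{tab:symbols}}
  \begin{tabular}{lll}
    \hline\hline
    Symbol & Meaning & Definition\\
    \hline
    $\rdm H$ & history of the population process & \S\ref{sec:models}\\
    $S$, $\tau$ & skeleton; time of a node or port & \S\ref{sec:wirings}\\
    $w$, $\Omega(S)$ & wiring; set of wirings & \S\ref{sec:wirings}\\
    $p_S$ & law of the wiring given the skeleton & \S\ref{sec:wirings}\\
    $\rdm C$ & demes of the branches crossing $t$ & \S\ref{sec:exch}\\
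    $D_d(S)$ & number of shapes of depth at most $d$ & \S\ref{sec:shapes}\\
    $V_d(S)$ & solution space of the identities & \S\ref{sec:complete}\\
    $\varepsilon_j$, $J$ & signs of a design; their number & \S\ref{sec:designs}\\
    $\xi$, $\kappa$ & infectivity profile; its mean & \S\ref{sec:epidemic}\\
    $s_N$, $s$ & success probability of a contact; its limit & \S\ref{sec:epidemic}\\
    $r$ & Hankel rank of $\kappa$ & \S\ref{sec:epidemic}\\
    $\hat d$ & lower confidence bound on the number of demes & \S\ref{sec:epidemic}\\
    \hline\hline
  \end{tabular}
\end{table}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:complete}}
\label{sec:proof-complete}

Fix a simple skeleton $S$.
For any bijection $w$ from ports to nodes, put
\begin{equation*}
  \Phi(w)\coloneqq\sum_e\tau(e)\,\tau(w(e)).
\end{equation*}
On wirings, $\Phi$ depends only on the shape.
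Call ports $e,e'$ an \emph{inverted pair} if $\tau(e)<\tau(e')$ and $\tau(w(e))>\tau(w(e'))$.
In a wiring, this says precisely that the two branches are nested.
Exchanging the nodes of an inverted pair strictly increases $\Phi$.

\subsection{Upper bound on the dimension}

Suppose that $p\in V_d(S)$ vanishes on all shapes of depth at most $d$, but is not zero.
Among the wirings with $p(w)\ne0$, take one that maximizes $\Phi$.
It has $d+1$ nested branches, whose ports form a coexistent set $A$.
Their starting times are distinct, their ending times are distinct, and the two are paired in opposite orders.
By the strict rearrangement inequality, $\Phi(w\sigma)>\Phi(w)$ for every $\sigma\in\Sym(A)$ other than the identity.
Eq.~\ref{eq:alt} then reduces to $p(w)=0$, a contradiction.
Restriction to the shapes of depth at most $d$ is therefore injective on $V_d(S)$.

\subsection{A family of models}

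A \emph{plan} $c$ assigns a color in $[d]$ to every port and every node, in such a way that
\begin{equation*}
  \Omega_c\coloneqq\{w\in\Omega(S):c(w(e))=c(e)\text{ for all }e\}
\end{equation*}
is nonempty.
A port need not have the color of the node that owns it.

Each plan defines a $d$-deme model with jumps at prescribed times, whose population state counts the jumps so far.
Begin with one lineage in deme $c(e)$ for each root port $e$.
At the time of node $v$, draw a lineage uniformly from deme $c(v)$.
Sample it if $v$ is a sample, and replace it by one lineage in deme $c(e)$ for each port $e$ of $v$.
This is a birth, a sample, or a sample with death, possibly combined with migration.
At the last time, sample and remove all remaining lineages.
Since \citet{King2024} require simultaneous samples to come from one deme, we first move these lineages to deme $1$, one deme at a time, just before the last time.

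The number of lineages available at each draw is determined by the plan, regardless of earlier draws.
It is positive because $\Omega_c$ is nonempty.
Every lineage ends at a node, so nothing is pruned.
It follows that the resulting shape is that of a uniform member of $\Omega_c$.
Let $q_c$ be the law of the wiring after the random numbering of \S\ref{sec:wirings}.
It gives each shape the fraction of $\Omega_c$ having that shape, spread evenly over the wirings of the shape.
The law $q_c$ is $d$-attainable, and Theorem~\ref{thm:alt} shows that every $d$-attainable law lies in $V_d(S)$.

\subsection{Lower bound on the dimension}

Let $w$ have depth at most $d$.
Color each branch, and hence its port and its final node, by the size of the largest nested family in which that branch is outermost.
This defines a plan $c_w$ with $w\in\Omega_{c_w}$.
Two nested branches get different colors, so $w$ has no inverted pair within a color.

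We claim that every $w'\in\Omega_{c_w}$ either has the shape of $w$ or satisfies $\Phi(w')<\Phi(w)$.
Consider the bijections from the ports of one color to the nodes of that color.
One that maximizes its contribution to $\Phi$ has no inverted pair.
If a bijection has no inverted pair and we sort its pairs $(\text{start},\text{end})$ lexicographically, then both coordinates are nondecreasing.
All bijections without inverted pairs therefore have the same multiset of intervals, and they are exactly the maximizers.
Applying this to each color proves the claim.

Now choose representatives $w_1,\dots,w_{D_d(S)}$ of the shapes of depth at most $d$, in order of nondecreasing $\Phi$.
By the claim, $q_{c_{w_i}}(w_j)=0$ for $j>i$, while $q_{c_{w_i}}(w_i)>0$.
These $D_d(S)$ attainable laws are linearly independent.
Together with the upper bound, this proves (a) and (b).
It also shows that $D_d(S)$ is at most the number of plans, which is at most $d^{2B}$ when there are $B$ branches.

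\subsection{Laws near the uniform law}

Draw a wiring from the uniform law $q$ on $\Omega(S)$, and color its branches independently and uniformly from $[d]$.
This produces each plan $c$ with some probability $\theta_c>0$.
Given the plan, the wiring is uniform on $\Omega_c$.
Since $q$ is unchanged by random renumbering,
\begin{equation*}
  q=\sum_c\theta_c\,q_c.
\end{equation*}
Let $p\in V_d(S)$ be a probability vector.
Expand $p-q=\sum_c\eta_c\,q_c$ in the basis just found, with $\eta_c=0$ for the other plans.
The coefficients depend linearly on $p-q$, and they sum to zero because $p$, $q$, and each $q_c$ have mass one.
When $p$ is close enough to $q$, all the numbers $\theta_c+\eta_c$ are positive.
Then $p$ is a finite mixture of the $q_c$, which proves (c).
\hfill\qedsymbol

\section{Proof of Theorem~\ref{thm:epidemic}}
\label{sec:proof-epidemic}

The bound for $d$-deme models follows from Theorem~\ref{thm:signs} and Hoeffding's inequality, applied conditionally on $J\le N/\delta$.
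The statement about total variation follows from the two probability bounds, since the design is a randomized test based on the genealogy.
It remains to construct the design and find its behavior in the epidemic.

\subsection{Pairs of samples in a limit clade}

A \emph{limit clade} consists of one initial infection and its descendants up to time $T$, with $s_N$ replaced by $s$.
It is a branching process, dominated by a Yule process of rate $\xi^*$.
Let $h(a,b)$ be the mean total infectivity at time $b$ of an infection acquired at time $a$ together with its descendants.
Decomposing over the first generation gives
\begin{equation}
  \label{eq:volterra}
  h(a,b)=\kappa(b-a)+\int_a^b\kappa(u-a)\,s(u)\,h(u,b)\,\dd u.
\end{equation}
Write $X_x(u)$ for the infectivity of infection $x$ at calendar time $u$, taken to be zero before $x$ begins.
For $a\le b$, define
\begin{equation*}
  R(a,b)\coloneqq\E\sum_xX_x(a)\left[X_x(b)+\int_a^bX_x(u)\,s(u)\,h(u,b)\,\dd u\right],
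\end{equation*}
the sum being over a limit clade.
Both $h$ and $R$ are bounded.
Keeping only the initial infection, and using right-continuity and (E2), we obtain
\begin{equation}
  \label{eq:positive}
  \liminf_{a'\downarrow a}R(a,a')\ge\E\left[\xi^0(a)^2\right]>0,
  \qquad 0<a<t.
\end{equation}

For a branch crossing $t$, we define three kinds of counts.
All intervals and rectangles below have rational endpoints.
\begin{enumerate}
\item[(i)] For an interval $I\subset(0,t)$, count the samples taken during $I$ that are ancestral to the branch.
  We use this count only when sampling leaves infections unchanged.
\item[(ii)] For a rectangle $Q\subset\{(a,a'):0<a<a'<t\}$, count the samples taken at a time $a'$ whose lineage parts from the ancestral line of the branch at a branch point of time $a$, with $(a,a')\in Q$.
\item[(iii)] For an interval $U\subset(t,T)$, count the samples taken during $U$ that descend from the branch.
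\end{enumerate}
Counts (i) and (ii) are admissible as upper labels, and (iii) as a lower label.

Multiply an upper count by the lower count for $U$ and sum over the crossing branches of a limit clade.
The expectation of this sum is $\int_U\phi(b)\,\dd b$, where in cases (i) and (ii), respectively,
\begin{equation}
  \label{eq:pairs}
  \begin{aligned}
    \phi(b)&=\psi^2\int_IR(a,b)\,\dd a,\\
    \phi(b)&=\psi^2\iint_Qs(a)\,\big[R(a,a')\,h(a,b)+h(a,a')\,R(a,b)\big]\,\dd a\,\dd a'.
  \end{aligned}
\end{equation}
To see this, note that each sample after $t$ descends from exactly one crossing branch, so the sum counts pairs of samples.
Call the samples of $x$ after time $a$, together with all samples in the clades that $x$ starts after $a$, the \emph{remainder} of $x$.
Weighted by $X_x(a)$ and summed over $x$, the remainder has mean density $\psi R(a,\cdot)$.
This holds under either sampling convention, since $\psi X_x$ is the sampling intensity of $x$.

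In case (i), $x$ is sampled at time $a$ at rate $\psi X_x(a)$, with no effect on its remainder, and the second sample lies in the remainder.
In case (ii), $x$ starts a new clade at time $a$ at rate $s(a)X_x(a)$.
That clade is independent of the remainder and has mean sample density $\psi h(a,\cdot)$.
One member of the pair lies in the new clade and the other in the remainder, and the two assignments give the two terms.
In both cases, summing over the Poisson events at time $a$ by the Mecke formula gives Eq.~\ref{eq:pairs}.

\begin{lemma}
  \label{lemma:span}
  The span $\mathcal F\subseteq L^1(t,T)$ of the functions $\phi$ has dimension at least $r$.
\end{lemma}
\begin{proof}
  We may assume that $\mathcal F$ is finite-dimensional.
  It is then closed, and is the common kernel of countably many bounded linear functionals.
  Apply these functionals to Eq.~\ref{eq:pairs}.
  A bounded function whose integral over every rational rectangle is zero vanishes almost everywhere.
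  Since $s>0$, it follows that
  \begin{equation}
    \label{eq:member}
    R(a,a')\,h(a,\cdot)+h(a,a')\,R(a,\cdot)\in\mathcal F
  \end{equation}
  for almost every $(a,a')$ with $0<a<a'<t$.

  We deduce that $h(a,\cdot)\in\mathcal F$ for almost every $a\in(0,t)$.
  If sampling leaves infections unchanged, the counts (i) show in the same way that $R(a,\cdot)\in\mathcal F$ for almost every $a$.
  By Eq.~\ref{eq:positive}, we can choose $a'$ for which Eq.~\ref{eq:member} holds and $R(a,a')>0$, and the assertion follows.
  If sampling ends infections, divide Eq.~\ref{eq:member} by $R(a,a')$ and let $a'\downarrow a$ through values for which it holds.
  Eq.~\ref{eq:volterra} gives $h(a,a')\to\kappa(0)=0$, so by Eq.~\ref{eq:positive} the limit is $h(a,\cdot)$.

  Now define an operator on $L^1(t,T)$ by
  \begin{equation*}
    (\mathcal Vy)(b)\coloneqq y(b)+\int_t^by(u)\,s(u)\,h(u,b)\,\dd u.
  \end{equation*}
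  Since $s$ and $h$ are bounded, Gronwall's inequality shows that $\mathcal V$ is injective.
  Splitting the integral in Eq.~\ref{eq:volterra} at $t$ gives
  \begin{equation*}
    \mathcal V\big[\kappa(\,\cdot-a)\big]=h(a,\cdot)-\int_a^t\kappa(u-a)\,s(u)\,h(u,\cdot)\,\dd u.
  \end{equation*}
  The right side lies in $\mathcal F$ for almost every $a$.
  For these $a$, the function $\kappa(\,\cdot-a)$ lies in the preimage of $\mathcal F$, a space of dimension at most $\dim\mathcal F$.
  Translation is continuous in $L^1$, so the same holds for all $a\in(0,t)$.
  Hence $r\le\dim\mathcal F$.
\end{proof}

\subsection{Choice of labels}

Since $d<r$, Lemma~\ref{lemma:span} gives $d+1$ upper counts whose functions $\phi_0,\dots,\phi_d$ are linearly independent.
No nontrivial combination of these has zero integral over every rational interval.
We can therefore choose intervals $U_0,\dots,U_d$ for which the matrix $M=\big(\int_{U_k}\phi_i\big)_{i,k}$ is nonsingular.
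Let the upper and lower labels of a crossing branch be the corresponding column vectors of counts, $f,g\in\mathbb Z_+^{d+1}$.

Let $\mu(f,g)$ be the expected number of crossing branches in a limit clade that have labels $f$ and $g$.
Then
\begin{equation*}
  M=\sum_{f,g}\mu(f,g)\,f\,g^{\mathsf T},
\end{equation*}
a convergent series with nonnegative terms.
Suppose that every minor of order $d+1$ of the array $\mu$ were zero.
Each partial sum over a finite product set of labels would then have rank at most $d$, and so would the limit $M$.
Hence there are distinct $f_0,\dots,f_d$ and distinct $g_0,\dots,g_d$ with
\begin{equation*}
  \det\big(\mu(f_i,g_k)\big)_{i,k}\ne0.
\end{equation*}
These define the design.
It is specified by finitely many rationals and integers, so it belongs to a countable list that does not depend on the model.
Put $\mu_i\coloneqq\sum_g\mu(f_i,g)$, which is positive and finite.

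\subsection{Law of large numbers}

In the $N$-th epidemic, let $n_i$ be the number of crossing branches with upper label $f_i$, and let $n_{ik}$ be the number of these with lower label $g_k$.

\begin{lemma}
  \label{lemma:lln}
  In probability, $n_i/N\to\mu_i$ and $n_{ik}/N\to\mu(f_i,g_k)$.
\end{lemma}
\begin{proof}
  For each initial infection, form the tree up to time $T$ in which every contact succeeds, giving failed contacts independent fictitious descendants.
  These $N$ trees, with their profiles, samples, and marks, are independent and identically distributed.
  Their numbers of infections, $Y_1,\dots,Y_N$, have finite mean.
  Thinning them with the threshold $s_N$ gives the epidemic.
  Thinning them with $s$ gives $N$ independent limit clades, for which the claim is the ordinary law of large numbers.

  The labels of a branch depend only on its own clade, and clade $j$ has at most $Y_j$ crossing branches under either thinning.
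  Let $G_j(\eta)$ be the event that some contact in tree $j$, at a time $u$, has a mark within $\eta$ of $s(u)$.
  When $\sup|s_N-s|\le\eta$, the two thinnings of tree $j$ agree unless $G_j(\eta)$ occurs.
  The normalized counts then differ by at most
  \begin{equation*}
    \frac1N\sum_{j=1}^NY_j\,\mathbf 1_{G_j(\eta)}.
  \end{equation*}
  The mean of this quantity does not depend on $N$, and it tends to zero with $\eta$ by dominated convergence.
  Markov's inequality and (E1) complete the proof.
\end{proof}

The design forms $K=\min_in_i$ blocks.
Index the signs by all $K$ blocks, giving the value $0$ to those not retained, which does not change their sum.
Condition on the genealogy.
Any one block consists of independent uniform draws, one from each upper label.
Expanding the determinant, its sign has mean $\det(n_{ik}/n_i)$.
By Lemma~\ref{lemma:lln}, this converges in probability to
\begin{equation*}
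  \Delta\coloneqq\frac{\det\big(\mu(f_i,g_k)\big)}{\mu_0\cdots\mu_d}\ne0.
\end{equation*}
Two different blocks are drawn without replacement, so their joint law is within total variation distance $\sum_i1/n_i\le(d+1)/K$ of that of independent blocks.
The conditional variance of $K^{-1}\sum_j\varepsilon_j$ is therefore $O(1/K)$.
Since $K/N\to\min_i\mu_i>0$, we conclude that
\begin{equation*}
  \frac1N\sum_j\varepsilon_j\longrightarrow\Delta\,\min_i\mu_i\ne0
\end{equation*}
in probability.
As $J\le K$, the event in the theorem has probability tending to $1$ for any sufficiently small $\delta>0$.
\hfill\qedsymbol

\end{document}
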